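\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\barmu}{\bar{\mu}}

\title{A short proof of the complexity bound for the zigzag sampling algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lu and Wang proved that, for a strongly log-concave target with condition number $\kappa$ in dimension $d$, the warm-started zigzag sampler reaches chi-square error $\varepsilon$ at a cost equivalent, with high probability, to $O\bigl(\kappa^2d^{\frac12}(\log\frac1\varepsilon)^{\frac32}\bigr)$ gradient evaluations. We give a short elementary proof. The integrated proposal rate is bounded pathwise by a multiple of the time average of the energy, and Jensen's inequality controls this average at equilibrium. The same argument lowers the cost to $O\bigl(\kappa^{\frac32}d^{\frac12}\log\frac1\varepsilon\bigr)$ and the failure probability to $e^{-d}$, and it needs no relation between $\kappa$, $\varepsilon$ and $d$.
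\end{abstract}

\section{Introduction and Main Results}

The zigzag sampler \cite{BFR} is a Monte Carlo method in which a particle travels along straight lines and reverses one coordinate of its velocity at random times. It can be simulated exactly, by proposing reversals at an inflated rate and accepting some of them. Its complexity is therefore determined by two quantities: the time the process needs to approach equilibrium, and the number of proposals made in that time.

For strongly log-concave targets, Lu and Wang \cite{LW} took the first quantity from the convergence theorem of \cite{LWrate}, and bounded the second by estimating the largest value of the potential along a trajectory. This note reproves their result. The main observation is that the number of proposals is governed by a time average along the trajectory, so that no supremum has to be estimated.

\subsection{Algorithm and Assumptions}

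The target is the probability measure $\ud\mu(x)\propto e^{-U(x)}\ud x$ on $\R^d$, with $d\ge2$. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell^1$ norm, $\rho(X)$ for the law of $X$, and $\chi^2(\rho_1\,\Vert\,\rho_2)=\int(\frac{\ud\rho_1}{\ud\rho_2})^2\ud\rho_2-1$.

\begin{assumption}\label{a:U}
There are constants $0<m\le1\le L$ with $m\,\mathrm{Id}\le\nabla^2U\le L\,\mathrm{Id}$, and $\min U=U(0)=0$. We put $\kappa=L/m$.
\end{assumption}

The zigzag process $(X_t,V_t)$ on $\R^d\times\R^d$ moves by $\dot X_t=V_t$. In state $(x,v)$, the coordinate $v_i$ changes sign at rate $(v_i\partial_{x_i}U(x))_+$, and at rate $\sqrt L$ the velocity is refreshed by a new draw from $\nu=\mathcal N(0,\mathrm{Id})$. The process preserves $\barmu=\mu\otimes\nu$ (see \cite{BFR,LWrate}), that is,
\[
\ud\barmu(x,v)\propto e^{-H(x,v)}\ud x\ud v,\qquad H(x,v):=U(x)+\tfrac12|v|^2 .
\]
We call $H$ the energy. The running time in the theorem of \cite{LW} is defined through the constant $K$ of the following published result, stated here in its dual form for laws.

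\begin{proposition}[{\cite[Theorem 1]{LWrate}}]\label{p:rate}
There is a universal constant $K\ge1$ such that, under Assumption~\ref{a:U}, for every initial law and every $T\ge0$,
\[
\chi^2(\rho(X_T,V_T)\,\Vert\,\barmu)\le K\exp\Bigl(-\frac{mT}{K\sqrt L}\Bigr)\chi^2(\rho(X_0,V_0)\,\Vert\,\barmu).
\]
\end{proposition}

As in \cite{LW}, this is quoted to certify the accuracy of the output. It plays no part in counting the proposals.

Algorithm~\ref{alg} is the sampler of \cite{LW}.\footnote{In the arXiv text of \cite{LW}, the quadratic term in the law of $\tau_i$ is printed without the factor $L$. Both the rate bound and the acceptance probability given there require this factor, so we include it.} It applies Poisson thinning \cite{LS} with the bound
\[
(v_i\partial_{x_i}U(x+sv))_+\le L|v_i|(|x|+s|v|),
\]
and so produces an exact trajectory on $[0,T]$ of the zigzag process started from $\mu_0\otimes\nu$. Its \emph{cost} $N$ is the number of proposals, that is, the number of partial derivatives evaluated in Step~\ref{s:eval}.

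\begin{algorithm}[ht]
\caption{Zigzag sampler with terminal time $T$ and initial law $\mu_0$}\label{alg}
\begin{algorithmic}[1]
\State Sample $x\sim\mu_0$; $t\gets0$; $\theta\gets0$.
\While{$t<T$}
\If{$\theta=0$}
\State Sample $v\sim\nu$ and an exponential time $\theta$ of rate $\sqrt L$; $\theta\gets\min\{\theta,T-t\}$.
\EndIf
\State\label{s:clock} Sample independent $\tau_1,\dots,\tau_d$ with $\pp(\tau_i\ge s)=\exp\bigl(-L|v_i|(s|x|+\frac{s^2}2|v|)\bigr)$.
\State $j\gets\arg\min_i\tau_i$; $\sigma\gets\min\{\tau_j,\theta\}$; $\Lambda\gets L|v_j|(|x|+\sigma|v|)$.
\State $x\gets x+\sigma v$; $t\gets t+\sigma$; $\theta\gets\theta-\sigma$.
\If{$\theta>0$}
\State\label{s:eval} Evaluate $\partial_{x_j}U(x)$, and set $v_j\gets-v_j$ with probability $(v_j\partial_{x_j}U(x))_+/\Lambda$.
\EndIf
\EndWhile
\State\Return $x$.
\end{algorithmic}
\end{algorithm}

Throughout, $\chi_0^2:=\chi^2(\mu_0\,\Vert\,\mu)$ is finite. The warm start hypothesis of \cite{LW} is the following.

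\begin{assumption}\label{a:warm}
$\chi_0^2\le\exp\bigl(\frac{d}{8K\kappa\log d}\bigr)$ and $\eta:=\mu_0\bigl(|x|>\sqrt{2d/m}\bigr)<\frac14$.
\end{assumption}

\subsection{Main Results}

\begin{theorem}[{\cite[Theorem 1]{LW}}]\label{t:main}
Let Assumption~\ref{a:U} hold, let $\varepsilon>0$, and run Algorithm~\ref{alg} with
\begin{equation}\label{e:T}
T=\frac{K\sqrt L}{m}\Bigl(\log\frac1\varepsilon+\log\chi_0^2+\log K\Bigr).
\end{equation}
Then its output $X$ satisfies $\chi^2(\rho(X)\,\Vert\,\mu)\le\varepsilon$. If in addition Assumption~\ref{a:warm} holds and $\varepsilon\ge\exp\bigl(-\frac{d}{8K\kappa\log d}\bigr)$, then
\begin{equation}\label{e:LW}
N=O\Bigl(d^{\frac32}\kappa^2\bigl(\log^{\frac32}\tfrac1\varepsilon+\log^{\frac32}\chi_0^2\bigr)\Bigr)
\end{equation}
with probability at least $1-\frac{C}{\sqrt LT}-C\log^{-\frac32}d-\eta$, for a universal constant $C$.
\end{theorem}

As in \cite{LW}, the notation in \eqref{e:LW} absorbs the additive constant $\log K$ of \eqref{e:T}; in other words, its logarithms are read as being at least $1$. We deduce Theorem~\ref{t:main} from a cost bound that needs no warm start.

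\begin{theorem}\label{t:cost}
Let Assumption~\ref{a:U} hold, and let $\sqrt LT\ge1$ and $0<\delta<1$. With probability at least $1-\delta$,
\[
N\le60\,LT\sqrt{\frac dm}\,\Bigl(d+\log\frac{1+\chi_0^2}{\delta}\Bigr).
\]
\end{theorem}

\begin{remark}
Take $T$ as in \eqref{e:T}, with $\sqrt LT\ge1$, and take $\delta=e^{-d}$. If merely $\chi_0^2\le e^d$, Theorem~\ref{t:cost} gives
\[
N\le240K\,d^{\frac32}\kappa^{\frac32}\log\frac{K\chi_0^2}{\varepsilon}\qquad\text{with probability at least }1-e^{-d}.
\]
Counting $d$ partial derivatives as one gradient gives the bound in the abstract. The conditions on $\eta$ and $\varepsilon$ are not needed.
\end{remark}

\subsection{Previous Works}

Ergodicity of the zigzag process was proved in \cite{BRZ}, and quantitative $L^2$ rates in \cite{ADNR,LWrate}. The closest work is \cite{LW}, which contains the only earlier proof of Theorem~\ref{t:main} known to us. That proof bounds $\sup_{t\le T}U(X_t)$ by a recursion over the refreshments, valid on the intersection of five events. Estimating those events requires Poisson and Gaussian tail bounds, and inductive computations of two moments of the sum of the squared refreshment gaps. The proposals are then compared with a renewal process. None of these steps is used below.

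Lu and Luo \cite{LLwindow} study a different implementation, windowed thinning, whose rate bound is tighter. Using Dynkin's formula and moment estimates, they bound its expected cost from a Gaussian start, and in \cite{LLrenyi} they shorten the required running time. Their complexity is better than that of Algorithm~\ref{alg}, but it does not give the high-probability statement of Theorem~\ref{t:main}; see \cite[Remark 5]{LLwindow}.

Three devices below are borrowed. Lemma~\ref{l:count} is an instance of the exponential martingale of a point process \cite{Bremaud}. The dilation in \eqref{e:dilate} is a classical way to bound the energy under a log-concave law; see \cite{FMW} for sharper results. Transferring a rare event from equilibrium to a warm start by Cauchy--Schwarz is also standard. It is used in \cite{LW} to check the condition on $\eta$ after a Langevin initialization, and in \cite{CCLZ} for a proximal bouncy particle sampler. We prove each of the three where it is needed. What we add is the pathwise bound of Lemma~\ref{l:path}, which makes them sufficient.

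\section{Strategy of the Proof}

Call one execution of the loop in Algorithm~\ref{alg} a \emph{pass}. Let $(x_k,v_k)$ be the state at Step~\ref{s:clock} of the $k$-th pass, and let $\sigma_k$ be the duration of that pass. The integrated proposal rate and the average energy are
\[
A:=\sum_kL|v_k|_1\int_0^{\sigma_k}(|x_k|+s|v_k|)\ud s,\qquad
\overline H:=\frac1T\int_0^TH(X_t,V_t)\ud t .
\]
We compare $N$ with $A$, and $A$ with $\overline H$. Both comparisons hold under Assumption~\ref{a:U} for any $\mu_0$ and any $T>0$. Their short proofs are in the appendices.

\begin{lemma}\label{l:count}
Algorithm~\ref{alg} terminates almost surely, and $\E\bigl[2^Ne^{-A}\bigr]\le1$.
\end{lemma}

\begin{lemma}\label{l:path}
Along every trajectory, $A\le B\,\overline H$, where $B:=5LT\sqrt{d/m}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:cost}]
Since $H$ is convex on $\R^{2d}$ and $H(0)=0$, we have $H(2z)\ge2H(z)$. Hence
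\begin{equation}\label{e:dilate}
\int e^{-H(z)/2}\ud z=4^d\int e^{-H(2z)/2}\ud z\le4^d\int e^{-H(z)}\ud z ,
\end{equation}
which says that $\int e^{H/2}\ud\barmu\le4^d$.

Write $\pp_\mu$ and $\E_\mu$ for the algorithm started from $\mu$. In that case $(X_t,V_t)\sim\barmu$ for every $t$, so Jensen's inequality in the time variable gives
\begin{equation}\label{e:jensen}
\E_\mu e^{\overline H/2}\le\frac1T\int_0^T\E_\mu e^{H(X_t,V_t)/2}\ud t\le4^d .
\end{equation}
Fix $r>0$. If $N>3Br$ and $\overline H\le r$, then $A\le Br$ by Lemma~\ref{l:path}, and so $2^Ne^{-A}\ge(8/e)^{Br}\ge e^r$. Here we used $8>e^2$ and $B=5\sqrt{\kappa d}\,\sqrt LT\ge1$. By Markov's inequality, \eqref{e:jensen} and Lemma~\ref{l:count},
\[
\pp_\mu(N>3Br)\le\pp_\mu(\overline H>r)+\pp_\mu\bigl(2^Ne^{-A}\ge e^r\bigr)\le4^de^{-r/2}+e^{-r}\le e^{2d-r/2}.
\]
The initial law enters the algorithm only through $X_0$. For the algorithm started from $\mu_0$, the Cauchy--Schwarz inequality therefore gives
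\[
\pp(N>3Br)=\E_\mu\Bigl[\frac{\ud\mu_0}{\ud\mu}(X_0)\,\mathbf 1_{\{N>3Br\}}\Bigr]\le(1+\chi_0^2)^{\frac12}\,e^{d-r/4}.
\]
For $r=4\bigl(d+\log\frac{1+\chi_0^2}\delta\bigr)$, the right side is at most $\delta$, and $3Br$ is the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
If $T\le0$, the output is $X_0$ and $\chi_0^2\le\varepsilon/K\le\varepsilon$, at no cost. Let $T>0$. Taking a marginal does not increase $\chi^2$, and $\chi^2(\mu_0\otimes\nu\,\Vert\,\barmu)=\chi_0^2$. Thus Proposition~\ref{p:rate} and \eqref{e:T} give $\chi^2(\rho(X_T)\,\Vert\,\mu)\le\varepsilon$.

We prove the cost statement with $C=1$. It is then vacuous unless $\sqrt LT\ge1$. Assumption~\ref{a:warm} implies $1+\chi_0^2\le1+e^d\le e^{2d}$. Apply Theorem~\ref{t:cost} with $\delta=e^{-d}\le\log^{-\frac32}d$. With probability at least $1-\delta$,
\[
N\le240\,d^{\frac32}\kappa^{\frac12}\sqrt LT\le240\,d^{\frac32}\kappa^{\frac12}(\sqrt LT)^{\frac32}
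=240K^{\frac32}d^{\frac32}\kappa^2\Bigl(\log\frac1\varepsilon+\log\chi_0^2+\log K\Bigr)^{\frac32},
\]
which is \eqref{e:LW}.
\end{proof}

\section{Discussion}

The improvement over \cite{LW} comes from replacing the estimate $\sup_{t\le T}U(X_t)=O(d\sqrt LT)$ by $\overline H=O(d)$. This reduces the relevant size of $|X_t|$, and hence the cost, by a factor $(\sqrt LT)^{1/2}$.

The resulting cost per unit time has the right order for Algorithm~\ref{alg}. In the notation of Appendix~\ref{app:count}, a pass increases $N$ and $A$ by the same conditional mean $1-e^{-F(\theta)}$, so $\E N=\E A$. For $U(x)=\frac m2|x|^2$ and $\mu_0=\mu$, it follows that
\[
\E N\ge LT\int|v|_1|x|\ud\barmu\ge\frac2\pi\,LT\,d^{\frac32}m^{-\frac12},
\]
while integrating the tail bound of Theorem~\ref{t:cost} gives $\E N\le120\,LTd^{\frac32}m^{-\frac12}$. A better general bound must therefore come from a shorter running time or from a tighter bound on the rates, as in \cite{LLwindow,LLrenyi}.

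Theorem~\ref{t:cost} also covers the explicit start $\mu_0=\mathcal N(0,\frac1L\mathrm{Id})$, which need not satisfy Assumption~\ref{a:warm}. For this start $1+\chi_0^2\le\sup\frac{\ud\mu_0}{\ud\mu}\le\kappa^{d/2}$, so the bound on the cost per unit time grows only by a factor $O(1+\log\kappa)$.

\appendix

\section{Proof of Lemma~\ref{l:count}}\label{app:count}

\begin{proof}
Consider one pass, and condition on everything drawn before its Step~\ref{s:clock}. This fixes $x$, $\theta$ and $v$, and $v\ne0$ almost surely. The time $\tau=\min_i\tau_i$ satisfies
\[
\pp(\tau\ge s)=e^{-F(s)},\qquad F(s):=L|v|_1\bigl(s|x|+\tfrac{s^2}2|v|\bigr),
\]
so $F(\tau)$ is a standard exponential variable. If $\tau<\theta$, the pass adds $1$ to $N$ and $F(\tau)$ to $A$. Otherwise it adds $0$ to $N$ and $F(\theta)$ to $A$. It therefore multiplies the running value of $2^Ne^{-A}$ by a factor with conditional mean
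\[
\int_0^{F(\theta)}2e^{-u}\,e^{-u}\ud u+e^{-F(\theta)}e^{-F(\theta)}=1 .
\]
Hence the running value, frozen at termination, has mean $1$ after any fixed number of passes.

Almost surely there are finitely many refreshments before time $T$, and $|v|$ changes only at those times. So $x$ and $v$ stay bounded, and $A<\infty$. Fatou's lemma now gives $\E[2^Ne^{-A}]\le1$. In particular $N<\infty$ almost surely. Every pass ends in a proposal, a refreshment or the time $T$, so the algorithm terminates.
\end{proof}

\section{Proof of Lemma~\ref{l:path}}

\begin{proof}
Consider a pass that starts at $(x,v)$ and has duration $\sigma$, and put $I=\int_0^\sigma|x+sv|\ud s$. Pairing the times $s$ and $s+\frac\sigma2$ and using the triangle inequality,
\[
I=\int_0^{\sigma/2}\Bigl(|x+sv|+\bigl|x+(s+\tfrac\sigma2)v\bigr|\Bigr)\ud s\ge\frac{\sigma^2|v|}4 .
\]
Since $|x|+s|v|\le|x+sv|+2s|v|$, it follows that
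\[
\int_0^\sigma(|x|+s|v|)\ud s\le I+\sigma^2|v|\le5I .
\]
By Assumption~\ref{a:U}, $U(y)\ge\frac m2|y|^2$ for every $y$, and therefore
\[
|v|_1|y|\le\sqrt d\,|v||y|\le\sqrt{\frac dm}\Bigl(\frac m2|y|^2+\frac12|v|^2\Bigr)\le\sqrt{\frac dm}\,H(y,v).
\]
The contribution of the pass to $A$ is thus at most
\[
5L|v|_1I\le5L\sqrt{\frac dm}\int_0^\sigma H(x+sv,v)\ud s .
\]
The passes partition $[0,T]$, and summing over them gives $A\le B\,\overline H$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ADNR} C. Andrieu, A. Durmus, N. N\"usken and J. Roussel, \emph{Hypocoercivity of piecewise deterministic Markov process-Monte Carlo}, Ann. Appl. Probab. \textbf{31} (2021), 2478--2517.

\bibitem{BFR} J. Bierkens, P. Fearnhead and G. Roberts, \emph{The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data}, Ann. Statist. \textbf{47} (2019), 1288--1320.

\bibitem{BRZ} J. Bierkens, G. Roberts and P.-A. Zitt, \emph{Ergodicity of the zigzag process}, Ann. Appl. Probab. \textbf{29} (2019).

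\bibitem{Bremaud} P. Br\'emaud, \emph{Point Processes and Queues: Martingale Dynamics}, Springer, 1981.

\bibitem{CCLZ} F. Chen, S. Chewi, J. Lu and M. S. Zhang, \emph{Accelerated high-accuracy sampling from a warm start via the proximal bouncy particle sampler}, arXiv:2609.06905 (2026).

\bibitem{FMW} M. Fradelizi, M. Madiman and L. Wang, \emph{Optimal concentration of information content for log-concave densities}, in High Dimensional Probability VII, Birkh\"auser, 2016.

\bibitem{LS} P. A. W. Lewis and G. S. Shedler, \emph{Simulation of nonhomogeneous Poisson processes by thinning}, Naval Res. Logist. Quart. \textbf{26} (1979), 403--413.

\bibitem{LLwindow} J. Lu and Y. Luo, \emph{Windowed thinning and query complexity for the bouncy particle and Zigzag samplers}, arXiv:2607.28413 (2026).

\bibitem{LLrenyi} J. Lu and Y. Luo, \emph{R\'enyi mixing bounds for kinetic samplers via $L^2$ hypocoercivity}, arXiv:2611.03921 (2026).

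\bibitem{LW} J. Lu and L. Wang, \emph{Complexity of zigzag sampling algorithm for strongly log-concave distributions}, Stat. Comput. \textbf{32} (2022); arXiv:2012.11094.

\bibitem{LWrate} J. Lu and L. Wang, \emph{On explicit $L^2$-convergence rate estimate for piecewise deterministic Markov processes in MCMC algorithms}, Ann. Appl. Probab. \textbf{32} (2022); arXiv:2007.14927.

\end{thebibliography}

\end{document}
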